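# Private Broadcasting over Many Rounds: a Square-Root Law for Clients That Store Whole Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding, a client's side information can hide her request from those who see the encoding matrix. We determine how much of this protection survives $R$ successive requests. The server has $m$ messages and makes $T\le m$ transmissions per round. Each client stores $s\le m/2$ whole messages and may replace them by messages she decodes. For uniform requests and at most $\lceil T/4\rceil$ clients, the largest achievable entropy of a client's request sequence, given the eavesdropper's view, is
$$\log\min\{m,\ T(1+s/R+sT/m)\}$$
bits per request, up to an absolute additive constant. The upper bound covers nonlinear codes and every replacement rule. For one client and $R\ge\sqrt s$, perfect privacy of the sequence takes $\Theta(m/\sqrt s)$ transmissions per round, against $\Theta(m/s)$ for a single request.

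## I. Introduction

Suppose that a client reads one article every day from a server that broadcasts to her neighbourhood. The articles are public, but her reading history should not be. The neighbours see the encoding matrices, and they can keep them from one day to the next.

Karmoose, Song, Cardone and Fragouli [1] studied one such day. Their scheme sends $T$ sums of $\ell$ messages each. For a client with $s$ messages of side information and any $\ell\le\min\{s+1,\lfloor m/T\rfloor\}$, it leaves $\log(T\ell)$ bits of uncertainty about the request [1, Theorem V.1]. When $s$ is a constant fraction of $m$, a constant number of transmissions therefore gives almost full request privacy. They also observe that the scheme pays for this by exposing the side information.

That payment matters on the second day. Let $s=T=1$, and suppose that the server sends $b_1+b_2$ and then $b_2+b_3$. Each transmission alone leaves two possible requests. But after the first one the client can only hold $b_1$ or $b_2$, so her second request is $b_3$.

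Could a better code avoid this loss, or could the client renew her side information quickly enough to offset it? We answer both questions for clients that store whole messages, as in [1]. Our contributions are as follows.

1) For uniform requests and $s\le m/2$, no scheme gives more than $\log\big(T(1+s/R+sT/m)\big)+O(1)$ bits of privacy per request. In the long run, $T$ transmissions give at most $2\log T+O(1)$ bits, even when the client stores half of the library.

2) We match this bound, capped at $\log m$, to within an additive constant. The scheme serves up to $\lceil T/4\rceil$ clients and protects each against all the others together.

3) For one client whose side information never changes, we bound the optimum more tightly. If $s=o(m)$ and $R$ divides $s$, it is $\log\min\{m,T(1+s/R)\}+o(1)$.

4) For one client and $s\le m/2$, perfect privacy of the request sequence costs $\Theta(m\min\{R,\sqrt s\}/s)$ transmissions per round.

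**Related Work.** The follow-up [2] to [1] protects clients by restricting their access to the matrix. We keep the matrix public. With one client, our problem is a form of single-server private information retrieval (PIR) with side information. Kadhe et al. [3] proved that perfectly hiding one request costs $\lceil m/(s+1)\rceil$ transmissions.

The closest multi-round work is that of Kazemi et al. [4], who treat scalar linear codes. Their client keeps all past downloads, and correlations between her requests may leak. Here storage is bounded and the sequence is protected jointly. Heidarzadeh and Sprintson [5] study one retrieval that keeps part of the side information secret for later use.

In PIR with client preprocessing, the client may store arbitrary functions of the library. The lower bounds [6], [8] and the construction [7] in that setting have cost per query of order $m/s$, up to logarithmic factors. We know of no earlier lower bound above this order for our model.

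Our scheme combines the block sums of [1], [3] with an idea used in Piano [9]: single-use secrets are renewed while the library is streamed to the client. The main new work is the converse, which shows that this combination is essentially optimal.

**Paper Organization.** Section II gives the model and Section III the upper bounds on privacy. Section IV builds the matching scheme, Section V treats perfect privacy, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $b_{\mathcal S}=(b_i)_{i\in\mathcal S}$ and $Q_{[R]}=(Q_1,\dots,Q_R)$. Logarithms are binary unless written $\ln$. Conditional entropies are averaged over the conditioning. We assume $1\le s<m$ and put
$$M=T\Big(1+\frac sR+\frac{sT}m\Big),\qquad \gamma=\log\frac m{m-s}.$$

## II. Setup

The server holds $b\in\mathbb F^m$, where $\mathbb F$ is a finite field, and serves $n$ clients for $R$ rounds. A *code* is any map $a:\mathbb F^m\to\mathbb F^T$, linear or not. Let $\mathcal N(a,\mathcal S)$ be the set of $q\notin\mathcal S$ such that $b_q$ is a function of $(a(b),b_{\mathcal S})$.

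We describe one client, whose privacy we measure. The same rules apply to the others. At the start of round $r$ she stores the messages indexed by a set $S_r$ of size $s$, and no other message content. The set $S_1$ is uniform, independently across clients.

**Server Model.** Round $r$ has three steps.

i) The client privately reports a request $Q_r$. Later requests are not yet known.

ii) The server announces a code $A_r$ and broadcasts $A_r(b)$. We require $Q_r\in S_r\cup\mathcal N(A_r,S_r)$.

iii) The client chooses a set $S_{r+1}\subseteq S_r\cup\mathcal N(A_r,S_r)$ of size $s$.

A *scheme* specifies the choices in ii) and iii). They may depend on all requests, sets and codes so far, and on secret randomness shared with the server, but not on the message contents. The side information is *fixed* if $S_r=S_1$ for all $r$.

The *past* of round $r$ is everything generated before its step i), including $S_r$. Requests are *uniform* if, given the past, $Q_r$ is uniform on $[m]\setminus S_r$, independently across clients. This repeats the request model of [1].

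**Adversary Model.** The eavesdropper knows the scheme and has unlimited computing power. She sees $A_{[R]}$ and the requests and side information sets $O$ of all other clients. Given these, the broadcast symbols tell her nothing more about the requests. Our upper bounds do not use $O$.

**Privacy Metric.** Under uniform requests, the privacy per request is
$$\mathsf H=\frac1R H(Q_{[R]}\mid A_{[R]},O).$$
Let $F_r=(A_{[r]},Q_{[r]})$ and $p_r(q)=\Pr(Q_r=q\mid A_r,F_{r-1})$. The chain rule gives
$$\mathsf H\le\frac1R\sum_{r=1}^R\mathbb E\log\frac1{p_r(Q_r)}.\tag{1}$$

## III. Limits on Protecting Privacy

We start from three properties of decodability. For linear codes, the first appears in the proof of [1, Lemma III.3].

**Lemma III.1.** For every code $a$:

i) $|\mathcal N(a,\mathcal S)|\le T$.

ii) If $\mathcal S\subseteq\mathcal S'$, then $\mathcal N(a,\mathcal S)\subseteq\mathcal S'\cup\mathcal N(a,\mathcal S')$.

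iii) Replacing each set $\mathcal S$ of a family by $\mathcal S\cup\mathcal N(a,\mathcal S)$ adds at most $T$ elements to the union of the family.

**Proof:** Once the messages outside $\mathcal N(a,\mathcal S)$ are fixed, $a$ is injective in the remaining ones. This gives i). For ii), the decoder ignores the extra messages. For iii), apply ii) and i) with $\mathcal S'$ equal to the union. ∎

To measure how secret a set $\mathcal C$ is, we sample indices outside it. Fix $\theta\in(0,1)$. Let $V\subseteq[m]$ contain each index independently with probability $\theta$, independently of everything else. We call the elements of $Z=V\setminus\mathcal C$ *probes*. They exist only in the analysis.

**Definition III.1.** The *candidate list* of a code $a$ and a set $z$ is
$$\mathcal L(a,z)=\big\{q:\ q\in\mathcal N\big(a,[m]\setminus(z\cup\{q\})\big)\big\}.$$
For fixed $a$ and $\mathcal C$, let $\lambda(a,\mathcal C,\theta)=\mathbb E\,|\mathcal L(a,V\setminus\mathcal C)\setminus\mathcal C|$.

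If $S_r\subseteq\mathcal C$, the client holds no probe. Lemma III.1 ii) then gives
$$Q_r\notin S_r\ \Longrightarrow\ Q_r\in\mathcal L(A_r,V\setminus\mathcal C).\tag{2}$$
The next lemma shows that few candidates lie outside $\mathcal C$. Its second bound combines the acyclic-set argument of [10] with the idea of the area theorem for erasure channels [11].

**Lemma III.2.** We have $\lambda(a,\mathcal C,\theta)\le T/\theta$ and $\int_0^1\lambda(a,\mathcal C,\theta)\,d\theta\le T$.

**Proof:** Whether $q\in\mathcal L(a,Z)$ depends only on $Z\setminus\{q\}$. Hence
$$\theta\lambda(a,\mathcal C,\theta)=\mathbb E|\mathcal L(a,Z)\cap Z|=\mathbb E|\mathcal N(a,[m]\setminus Z)|\le T.$$
For the second bound, give each $x\notin\mathcal C$ an independent uniform label $u_x\in[0,1]$. Let $\mathcal J$ consist of those $q\notin\mathcal C$ that lie in $\mathcal L(a,\{x\notin\mathcal C:u_x<u_q\})$. Conditioning on $u_q=\theta$ shows that the integral equals $\mathbb E|\mathcal J|$. A receiver who knows all messages outside $\mathcal J$ can decode those in $\mathcal J$ in decreasing order of label. So $|\mathcal J|\le T$. ∎

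**Example.** Let $a$ consist of $T$ sums over disjoint segments of size $\ell$, as in [1]. An index in a segment is a candidate exactly when no other index of that segment is a probe. Thus $\lambda(a,\emptyset,\theta)=T\ell(1-\theta)^{\ell-1}$, whose integral is exactly $T$.

Now let $\Omega$ collect all random variables under consideration, except $V$ and those derived from it. For a random set $\mathcal C$ and an observation $F$, both functions of $\Omega$, define the *secrecy*
$$\Phi(\mathcal C\mid F)=I(V\setminus\mathcal C;\,\Omega\mid F)\ge0 .$$
Put $\kappa=\log\frac1{1-\theta}$.

**Lemma III.3.** Let $X,\mathcal B,\mathcal C'$ be functions of $\Omega$.

i) $\Phi(\mathcal C\mid F,X)=\Phi(\mathcal C\mid F)-I(V\setminus\mathcal C;X\mid F)$.

ii) If $\mathcal B$ is a function of $F$, then $\Phi(\mathcal C\cup\mathcal B\mid F)\le\Phi(\mathcal C\mid F)$.

iii) If $\mathcal C\subseteq\mathcal C'$, then $\Phi(\mathcal C'\mid F)\le\Phi(\mathcal C\mid F)+\kappa\,\mathbb E|\mathcal C'\setminus\mathcal C|$. In particular, $\Phi(\mathcal C'\mid F)\le\kappa\,\mathbb E|\mathcal C'|$.

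**Proof:** Part i) is the chain rule and ii) is data processing. For iii), let $\mu$ be the law of $V$, and put $Z=V\setminus\mathcal C$ and $Z'=V\setminus\mathcal C'$. We have
$$\Pr(Z=z\mid\Omega)=\mu(z)\,2^{\kappa|\mathcal C|}\,\mathbf 1\{z\cap\mathcal C=\emptyset\}.$$
Therefore $\phi(z)=\Pr(Z=z\mid F)/\mu(z)$ does not increase when $z$ grows, and
$$\Phi(\mathcal C\mid F)=\kappa\,\mathbb E|\mathcal C|-\mathbb E\log\phi(Z).$$
Define $\phi'$ in the same way from $Z'$. Nonnegativity of divergence, followed by $Z'\subseteq Z$, gives
$$\mathbb E\log\phi'(Z')\ge\mathbb E\log\phi(Z')\ge\mathbb E\log\phi(Z).$$
This proves iii). The last claim is the case $\mathcal C=\emptyset$. ∎

Probes shorten the list of possible requests. A round that hides its request well must therefore reveal information about the probes, which lowers $\Phi$. With fixed side information, only $\kappa s$ bits are available to spend. Appendix A turns this into the following bound.

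**Theorem III.4.** Under uniform requests, every scheme with fixed side information satisfies
$$\mathsf H\le\log\big(T(1+s/R)\big)+\gamma .$$

With replacement, the client can acquire $T$ messages per round. We show that, outside a publicly known set covering a small fraction of the library, she acquires only $O(sT/m)$ per round. Appendix B proves this and deduces our main bound.

**Theorem III.5.** Let $s\le m/2$, and suppose that $\Pr(Q_r=q\mid\text{past})\le2/m$ for all $r$ and $q$. For every scheme and every $\varepsilon\in(0,1]$,
$$\frac1R\sum_{r=1}^R\Pr\Big(Q_r\notin S_r,\ p_r(Q_r)\le\frac{\varepsilon^4}M\Big)\le22\varepsilon.\tag{3}$$
Under uniform requests, every scheme satisfies $\mathsf H\le\log M+24$.

Inequality (3) also describes an attack on uniform requests. An eavesdropper who learns the earlier requests can list at most $M/\varepsilon^4$ indices in each round. On average over the rounds, her list contains the current request with probability at least $1-22\varepsilon$.

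## IV. Design of a Transmission Scheme

Split the transmissions into $t\ge n$ coded rows and $d=T-t$ uncoded rows. The uncoded rows cycle through the library in a fixed order. Let $\mathcal U_r$ be the set of indices they send in round $r$. Put $\rho=\lceil m/d\rceil$ if $d\ge1$, and $\rho=R$ if $d=0$. Choose an integer $\ell\ge1$ with
$$(\ell-1)\rho\le s.\tag{4}$$

**Replacement rule.** The client secretly draws independent uniform $(\ell-1)$-subsets $X_1,\dots,X_R$ of $[m]$, one for each round.

The first $\min\{\rho,R\}$ of these sets can be placed inside $S_1$. Indeed, their union has size at most $s$ by (4), and a uniformly chosen $s$-set containing it is uniform by symmetry. The client samples from this joint law conditionally on her actual $S_1$.

Define
$$\mathcal E_r=\bigcup_{j=r}^R\big(X_j\setminus(\mathcal U_r\cup\dots\cup\mathcal U_{j-1})\big).$$
Only indices $j<r+\rho$ contribute, so $|\mathcal E_r|\le s$ and $\mathcal E_1\subseteq S_1$. Also $\mathcal E_{r+1}\subseteq\mathcal E_r\cup\mathcal U_r$. The client takes as $S_{r+1}$ the lexicographically first $s$-subset of $S_r\cup\mathcal U_r$ that contains $\mathcal E_{r+1}$. Then $X_r\subseteq\mathcal E_r\subseteq S_r$ in every round. If $d=0$, the side information is fixed.

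**Coded rows.** Let $Y_r=X_r\cup\{Q_r\}$. If $Q_r\in X_r$, add one uniformly chosen further index, so that $|Y_r|=\ell$. Each coded row is the sum of the messages in a segment. We use two strategies.

i) *Disjoint segments, for $n=1$.* Fix sizes $\ell_1,\dots,\ell_t\in\{0,\dots,\ell\}$ with sum $M_0=\min\{m,t\ell\}$. Choose $j$ with probability $\ell_j/M_0$. Segment $j$ consists of $Q_r$ and $\ell_j-1$ uniformly chosen other elements of $Y_r$. Choose the other segments uniformly, subject to disjointness.

ii) *Independent segments, for any $n\le t$.* Put the clients' sets $Y_r$ in uniformly chosen distinct rows. Fill the other rows with independent uniform $\ell$-sets.

In both cases a client with $Q_r\notin S_r$ knows the rest of her segment, so she can decode.

**Theorem IV.1.** Under (4) and uniform requests, strategy i) achieves
$$\mathsf H\ge\log\min\{m,t\ell\}-\gamma,$$
and strategy ii) achieves, for every client,
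$$\mathsf H\ge\log\min\{m,(t-n+1)\ell\}-1-\gamma .$$
If $t\ell\ge m$, then under strategy i) the law of $A_{[R]}$ is the same for every fixed request sequence.

**Proof:** For a fixed request $q$, the law of $Y_r$ is invariant under permutations that fix $q$. So $Y_r$ is uniform among the $\ell$-sets containing $q$. For a fixed request sequence, these sets are independent across rounds.

Let $P$ be the law of the process under uniform requests. Let $P^\circ$ be its law when our client's requests are instead independent and uniform on all of $[m]$. Then $P\le2^{\gamma R}P^\circ$. For any view $Y$ of the eavesdropper, $\mathbb E_P\log P(Y)\ge\mathbb E_P\log P^\circ(Y)$. Hence
$$H_P(Q_{[R]}\mid Y)\ge\mathbb E_P\log\frac1{P^\circ(Q_{[R]}\mid Y)}-\gamma R.\tag{5}$$

For strategy i), let $N$ be the number of ordered families of disjoint segments with the given sizes. On request $q$, a family with $q$ in segment $j$ has probability
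$$\frac{\ell_j}{M_0}\binom{m-1}{\ell_j-1}^{-1}\frac{\binom m{\ell_j}}N=\frac m{M_0N}.$$
Thus $P^\circ(Q_{[R]}\mid A_{[R]})=M_0^{-R}$, and (5) gives the first bound. If $M_0=m$, every family has probability $1/N$ whatever the request, which gives the last claim.

For strategy ii), also reveal the other clients' secret sets and row positions. These data are independent of our client's requests and of the ordered list of the remaining $t'=t-n+1$ segments in each round. Let $c_r(q)$ count the remaining segments that contain $q$. Under $P^\circ$ the rounds are independent, and the posterior probability of $Q_r=q$ is $c_r(q)/(t'\ell)$. Under $P$ we have $\mathbb E\,c_r(Q_r)=1+(t'-1)\ell/m$. By (5) and Jensen's inequality,
$$\mathsf H\ge\log\frac{t'\ell}{1+t'\ell/m}-\gamma\ge\log\min\{m,t'\ell\}-1-\gamma.\qquad∎$$

**Theorem IV.2.** Let $s\le m/2$, $T\le m$ and $n\le\lceil T/4\rceil$. Under uniform requests, the best privacy $\mathsf H^*$ that can be given to all clients at once satisfies
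$$\log\min\{m,M\}-7\le\mathsf H^*\le\log\min\{m,M\}+24 .$$

**Proof:** The upper bound follows from Theorem III.5 and $\mathsf H\le\log m$. For the lower bound, use strategy ii) with one of two parameter choices, again writing $t'=t-n+1$.

First take $d=0$ and $\ell=1+\lfloor s/R\rfloor$. Then $t'\ge3T/4$, so $t'\ell\ge\frac38T(1+s/R)$.

Next, for $T\ge2$, take $d=\lfloor T/2\rfloor$ and $\ell=1+\lfloor s/\rho\rfloor$. Then $\rho\le4m/T$ and $t'\ge T/4$, so $t'\ell\ge sT^2/(16m)$. For $T=1$, the first choice already meets this bound.

The better choice has $M\le(8/3+16)\,t'\ell<32\,t'\ell$. Apply Theorem IV.1 with $\gamma\le1$. ∎

We now look at two regimes.

**Case I: $s=cm$ with constant $c\in(0,1/2]$.** One round allows $\log m-O(1)$ bits with constant $T$ [1, Section V]. For $R\ge m/T$, Theorem IV.2 instead gives $\min\{2\log T,\log m\}+O(1)$ bits. Sending the request uncoded among $T-1$ decoys already gives $\log T-O(1)$. Up to an additive constant, side information can therefore only double the long-run privacy.

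**Case II: fixed side information, $n=1$ and $s=o(m)$.** If $R$ divides $s$, or if $R=o(s)$, Theorems III.4 and IV.1 give the optimum $\log\min\{m,T(1+s/R)\}+o(1)$. The block sums of [1], using about $s/R$ stored messages per round, are asymptotically optimal among all codes.

## V. Perfect Privacy as a Special Case

Let $n=1$, and allow every request sequence in $[m]^R$, including requests for stored messages. A scheme is *perfectly private* if the law of $A_{[R]}$ is the same for all fixed sequences. Let $T^*$ be the least $T$ that admits such a scheme.

**Theorem V.1.** For $s\le m/2$ and all $R$, with absolute implied constants,
$$T^*=\Theta\Big(\frac{m\min\{R,\sqrt s\}}s\Big).$$
If $s\to\infty$, $s/m\to0$ and $R\ge\sqrt s$, then
$$\Big(\frac14-o(1)\Big)\frac m{\sqrt s}\le T^*\le\big(2+o(1)\big)\frac m{\sqrt s}.\tag{6}$$

**Proof:** Use strategy i) with $t=\lceil m/\ell\rceil$. Taking $d=0$ and $\ell=1+\lfloor s/R\rfloor$ gives $T^*\le\lceil mR/s\rceil$. Taking $d=\lceil m/\lfloor\sqrt s\rfloor\rceil$ and $\ell=1+\lfloor\sqrt s\rfloor$ satisfies (4) and gives $T^*\le2\lceil m/\lfloor\sqrt s\rfloor\rceil$. This proves the upper bounds.

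Conversely, run a perfectly private scheme on independent requests that are uniform on $[m]$. Then $p_r(Q_r)=1/m$ and $\Pr(Q_r\notin S_r)\ge1/2$. If $M\le m$, inequality (3) with $\varepsilon=(M/m)^{1/4}$ gives $\varepsilon\ge1/44$. So $M=\Omega(m)$ in all cases, and one of $T$, $Ts/R$ and $sT^2/m$ is $\Omega(m)$. This gives the stated order. The constant $1/4$ is proved in Appendix C. ∎

The cost per round thus grows linearly with the number of requests until $R$ reaches about $\sqrt s$. From then on, streaming the library to renew the side information is optimal up to a constant factor.

## VI. Conclusion

The trade-off observed in [1] limits how long side information can protect requests. For clients that store $s\le m/2$ whole messages, we determined this limit up to an additive constant. Perfect privacy of one client's long request sequence costs a fraction of order $1/\sqrt s$ of the library per round, against $1/s$ for one request.

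The constants in Theorem IV.2 are not optimized, and the exact constant in (6) remains open. Our bounds do not cover clients that store coded packets or parts of messages, nor the weaker requirement that each request be private only individually.

## Appendix A

We first analyse one round, and then prove Theorem III.4. We use the Donsker–Varadhan inequality: for laws $P,P'$ on a finite set and a function $g\ge0$,
$$\mathbb E_P\log g\le D(P\|P')+\log\mathbb E_{P'}g.\tag{7}$$

**One round.** Fix $r$ and write $(F,A,Q)=(F_{r-1},A_r,Q_r)$. Let $\mathcal C\supseteq S_r$ be a set determined by the past, and let $Z=V\setminus\mathcal C$. Define
$$w(q)=\Pr(q\notin\mathcal C\mid F,Z),\qquad\Lambda=\frac{w(Q)\,\mathbf 1\{Q\in\mathcal L(A,Z)\}}{p_r(Q)}.$$
Thus $\Lambda$ is a function of $(F,A,Q,Z)$. Let $P$ be the law of this tuple, and let $P'(f,a,q,z)=P(f,a,q)P(z\mid f)$. Then
$$\delta_r:=D(P\|P')=I(Z;A,Q\mid F).$$

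For a fixed code $a$, the definition of $w$ and the independence of $V$ give
$$\sum_q\mathbb E\big[w(q)\mathbf 1\{q\in\mathcal L(a,Z)\}\,\big|\,F\big]=\mathbb E\big[|\mathcal L(a,Z)\setminus\mathcal C|\,\big|\,F\big]=\mathbb E[\lambda(a,\mathcal C,\theta)\mid F].$$
Draw $\widetilde{\mathcal C}$ from the law of $\mathcal C$ given $F$, conditionally independently of $A$. Put $\nu_r(\theta)=\mathbb E\lambda(A,\widetilde{\mathcal C},\theta)$. Under $P'$, averaging over $Q$ cancels the denominator of $\Lambda$. With Lemma III.2, this gives
$$\mathbb E_{P'}\Lambda\le\nu_r(\theta)\le\frac T\theta,\qquad\int_0^1\nu_r(\theta)\,d\theta\le T.\tag{8}$$

**Proof of Theorem III.4.** Take $\mathcal C=S_1$ in every round, so that $Z$ never changes. By Lemma III.3 i) and iii), $\sum_r\delta_r\le\kappa s$.

Requests are uniform, so $\Pr(Q=q\mid F,Z)=w(q)/(m-s)$. Therefore
$$\mathbb E\log\frac1{w(Q)}=H(Q\mid F,Z)-\log(m-s)\le\gamma .$$
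By (2), $Q\in\mathcal L(A,Z)$ almost surely. Applying (7) to $\Lambda$ gives
$$\mathbb E\log\frac1{p_r(Q_r)}\le\gamma+\delta_r+\log\nu_r(\theta).$$
Average over $r$, and use (1) and the concavity of the logarithm. We obtain
$$2^{\mathsf H-\gamma}(1-\theta)^{s/R}\le\frac1R\sum_r\nu_r(\theta).$$
Integrating over $\theta\in(0,1)$ and using (8) yields $2^{\mathsf H-\gamma}/(1+s/R)\le T$. ∎

## Appendix B

We prove Theorem III.5. Fix $\varepsilon\in(0,1]$ and set
$$W=\Big\lceil\frac{\varepsilon m}T\Big\rceil,\qquad k=\Big\lceil\frac{\varepsilon m}{2s}\Big\rceil,\qquad\theta=\frac{\varepsilon^2T}{2M}.$$
Since $\theta\le1/2$, we have $\kappa\le2\theta$.

Divide the rounds into consecutive windows of length $W$, the last possibly shorter. Inside a window, number the rounds from $1$. The history $F_r$ still includes the earlier windows, and $F_0$ is the history before this one. Define
$$\mathcal K_1=S_1,\qquad\mathcal K_{r+1}=\mathcal K_r\cup\mathcal N(A_r,\mathcal K_r).\tag{9}$$
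These are the sets the client would hold if she discarded nothing during the window. By Lemma III.1, $S_r\subseteq\mathcal K_r$ and $|\mathcal K_r|\le s+(r-1)T$.

Let
$$\pi_r(x)=\Pr(x\in\mathcal K_r\mid F_r),\qquad\pi_r^+(x)=\Pr(x\in\mathcal K_{r+1}\mid F_r).$$
Define the *exposed* indices by
$$\mathcal B_1=\emptyset,\qquad\mathcal B_{r+1}=\mathcal B_r\cup\{x:\pi_r^+(x)>1/k\}.$$
The set $\mathcal B_{r+1}$ is a function of $F_r$.

**Lemma B.1.** In each round $r$ of the window,
$$\mathbb E\big|\mathcal K_{r+1}\setminus(\mathcal K_r\cup\mathcal B_{r+1})\big|\le\frac{eT}k,\qquad\mathbb E|\mathcal B_{r+1}|\le2(ks+rT).$$

**Proof:** Let $\psi(y)=1-(1-y)^k$ and $g_r(x)=\psi(\pi_r^+(x))-\psi(\pi_r(x))\ge0$.

Given $F_r$, which includes $A_r$, draw $k$ independent copies of $\mathcal K_r$. Their union has expected size $\sum_x\psi(\pi_r(x))$. After the update (9) is applied to each copy, the expected size is $\sum_x\psi(\pi_r^+(x))$. Lemma III.1 iii) therefore gives
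$$\sum_xg_r(x)\le T.\tag{10}$$

On $[0,1/k]$ we have $\psi'\ge k/e$. So $\pi_r^+(x)-\pi_r(x)\le e\,g_r(x)/k$ for every $x\notin\mathcal B_{r+1}$. Summing over these $x$ and using (10) proves the first bound.

For the second bound, fix $x$ and omit it from the notation. We have $\mathbb E[\pi_j\mid F_{j-1}]=\pi_{j-1}^+$, and $\psi$ is concave. Hence
$$\psi(\pi_j^+)-\sum_{i=1}^jg_i,\qquad j\ge0,$$
is a supermartingale. Stop it at the first $j\ge1$ with $\pi_j^+>1/k$, or at $r$ if that comes first. If $x\in\mathcal B_{r+1}$, the stopped value of $\psi(\pi_j^+)$ is at least $\psi(1/k)>1/2$. Optional stopping gives
$$\tfrac12\Pr(x\in\mathcal B_{r+1})\le\mathbb E\psi(\pi_0^+)+\sum_{i=1}^r\mathbb Eg_i .$$
Sum over $x$, using $\psi(y)\le ky$, $\sum_x\pi_0^+(x)=s$ and (10). ∎

**Bounding the secrecy spent.** Apply the one-round construction of Appendix A with $\mathcal C_r=\mathcal K_r\cup\mathcal B_r$. This set is determined by the past and contains $S_r$.

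To pass from round $r$ to round $r+1$, first observe $(A_r,Q_r)$, then add $\mathcal B_{r+1}$, and finally add the rest of $\mathcal K_{r+1}$. The three parts of Lemma III.3 apply in that order. With Lemma B.1 they give
$$\Phi(\mathcal C_{r+1}\mid F_r)\le\Phi(\mathcal C_r\mid F_{r-1})-\delta_r+\kappa\,\frac{eT}k .$$
In each window, the secrecy starts at no more than $\kappa s$ and stays nonnegative. There are at most $1+RT/(\varepsilon m)$ windows. Summing over all $R$ rounds gives
$$\frac1R\sum_r\delta_r\le\kappa\Big(\frac sR+(1+2e)\frac{sT}{\varepsilon m}\Big)\le2\theta\cdot\frac{7M}{\varepsilon T}=7\varepsilon.\tag{11}$$

**Bounding the event in (3).** By (2), this event in round $r$ is contained in the union of
$$G_1=\{Q_r\in\mathcal C_r\setminus S_r\},\qquad G_2=\{Q_r\notin\mathcal C_r,\ w(Q_r)<\varepsilon\},\qquad G_3=\{\Lambda\ge M/\varepsilon^3\}.$$

For $G_1$, note that $(r-1)T\le\varepsilon m$ inside a window. If $k=1$, then $\mathcal B_r$ is empty. If $k\ge2$, then $ks\le\varepsilon m$, and Lemma B.1 gives $\mathbb E|\mathcal B_r|\le4\varepsilon m$. In both cases $\mathbb E|\mathcal C_r\setminus S_r|\le5\varepsilon m$. The hypothesis on the requests now gives $P(G_1)\le10\varepsilon$.

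That hypothesis remains true after conditioning on the independent set $V$. Hence
$$P(G_2)\le\frac2m\sum_q\Pr\big(q\notin\mathcal C_r,\ w(q)<\varepsilon\big)=\frac2m\sum_q\mathbb E\big[w(q)\mathbf 1\{w(q)<\varepsilon\}\big]\le2\varepsilon .$$

For $G_3$, Markov's inequality and (8) give $P'(G_3)\le T\varepsilon^3/(\theta M)=2\varepsilon$. Applying (7) to $g=1+\mathbf 1_{G_3}$ gives
$$P(G_3)\le\delta_r+\log(1+2\varepsilon)\le\delta_r+3\varepsilon .$$
Add the three bounds, average over the rounds and use (11). This proves (3).

**Bounding the entropy.** Uniform requests satisfy the hypothesis, because $m-s\ge m/2$, and they never lie in $S_r$. Put $\varepsilon=2^{-y/4}$ in (3) and integrate over $y\ge0$. By (1),
$$\mathsf H-\log M\le\int_0^\infty\min\{1,22\cdot2^{-y/4}\}\,dy=4\log(22e)<24.\qquad∎$$

## Appendix C

We prove the lower bound in (6). We may assume $T\le m/(4\sqrt s)$. Run a perfectly private scheme on independent requests that are uniform on $[m]$, and consider its first $W=\lfloor\sqrt s\rfloor$ rounds. Then $A_{[W]}$ is independent of $Q_{[W]}$. Let $\mathcal K=\mathcal K_W$ be given by (9), so that $\mathcal K$ contains $S_1,\dots,S_W$.

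**Choosing a public set.** Given $A_{[W]}$, draw copies of $S_1$ from its conditional law, independently of each other and of everything else. Apply (9) to each copy, and let $\mathcal D_j$ be the union of the first $j$ resulting copies of $\mathcal K$. Lemma III.1 iii) gives $|\mathcal D_j|\le js+WT$.

Put $x_j=1-\mathbb E|\mathcal D_j|/m$ and $k=\lfloor m/(4s)\rfloor$. Then $x_0=1$ and $x_k\ge1/2$. So some $j<k$ satisfies $1/x_{j+1}-1/x_j\le1/k$. Set $\mathcal B=\mathcal D_j$ and $x=x_j\in[1/2,1]$. Since $\mathcal K$ behaves as one further copy,
$$s^+:=\mathbb E|\mathcal K\setminus\mathcal B|=m(x_j-x_{j+1})\le\frac{mx^2}k=(4+o(1))\,x^2s .$$

Let $F=(A_{[W]},\mathcal B)$, $\mathcal C=\mathcal K\cup\mathcal B$ and $Z=V\setminus\mathcal C$. Given $F$, the requests are still independent and uniform. Also $\Phi(\mathcal B\mid F)=0$. Lemma III.3 therefore gives
$$\sum_{r=1}^WI(Z;Q_r\mid F)\le I(Z;Q_{[W]}\mid F)\le\Phi(\mathcal C\mid F)\le\kappa s^+.\tag{12}$$

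**Testing a request.** Fix $y_0>0$ and put $\theta=y/\sqrt s$ with $0<y\le y_0$. All error terms below are uniform in $y$. Let $J$ be an independent uniform element of $[W]$. Let $P$ be the law of $(J,F,Z,Q)$ with $Q=Q_J$, and let $P'$ be its law when $Q$ is replaced by an independent uniform index. By (12), the divergence of $P$ from $P'$ is at most $(4+o(1))x^2y$ nats.

Split the outcomes into three cells: $\{Q\in\mathcal B\}$, the event $G=\{Q\in\mathcal L(A_J,Z)\setminus\mathcal B\}$, and the rest. The first cell has probability $1-x$ under both laws. By (2), the third has $P$-probability $\eta\le\Pr(Q_J\in S_J)=s/m=o(1)$. Data processing gives
$$(x-\eta)\ln\frac{x-\eta}{P'(G)}+\eta\ln\eta\le(4+o(1))x^2y .$$
Hence $P'(G)\ge xe^{-4xy}-o(1)$.

On the other hand, a candidate outside $\mathcal B$ lies either in $\mathcal K\setminus\mathcal B$ or outside $\mathcal C$. Thus
$$mP'(G)\le s^++\mathbb E\lambda(A_J,\mathcal C,\theta),$$
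where $s^+=o(m)$. Integrate over $0<\theta\le y_0/\sqrt s$ and apply Lemma III.2:
$$T\ge\frac m{\sqrt s}\Big(\int_0^{y_0}xe^{-4xy}\,dy-o(1)\Big)\ge\frac m{\sqrt s}\Big(\frac{1-e^{-2y_0}}4-o(1)\Big).$$
Since $y_0$ is arbitrary, the lower bound in (6) follows. ∎
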